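\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Ot{\widetilde{\mathcal O}}
\def\Nor{\mathcal N}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{The price of adversarial noise for two-point zero-order optimization\\ in the overparameterized regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization of convex $L$-smooth losses on $\R^d$ with two function values per sample. The variance of the stochastic gradient is bounded, by $\sigma_*^2$, only at the solution. An adversary who sees the whole history may shift every value by at most $\Delta$. Let $\eps$ be the accuracy, $R$ a bound on the initial distance, and $\kappa=LR^2/\eps$. We give an accelerated method that learns its smoothing distribution. Up to logarithmic factors, it makes $\min\{\sqrt\kappa,d\}$ iterations and $d\kappa+d\sigma_*^2R^2/\eps^2$ oracle calls, and it tolerates $\Delta=\eps/\min\{d,\sqrt{d\kappa}\}$. For large $d$ and $\kappa$, again up to logarithms, this number of calls is necessary even without noise, and no method with polynomially many calls tolerates more noise. So for smooth losses all admissible noise is free. Losses of integer smoothness order $\beta\ge3$ also tolerate noise of order $\eps\kappa^{-1/(\beta-1)}/\sqrt d$. In this range, for large $\kappa$, $d\ge\kappa^3$ and queries of norm at most $dR$, we show that the noise adds the term $d^3\kappa^2(\Delta/\eps)^4$ to the minimax number of calls, up to logarithms. When $\sigma_*=0$, the level of free noise in this range therefore stops growing at smoothness order five.
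\end{abstract}

\section{Introduction}

We consider the convex stochastic problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\{f(x):=\E_\xi f(x,\xi)\},
\end{equation}
where each sampled loss $f(\cdot,\xi)$ can be evaluated at two points and the values are corrupted. The corruption has a bounded part of level $\Delta$, called \emph{deterministic adversarial noise}, and a part independent of the search directions, called \emph{stochastic adversarial noise}. In the overparameterized regime \cite{ws} the losses almost share a minimizer, so the variance $\sigma_*^2$ of the stochastic gradient at the solution is small. A zero-order method is judged by its number of iterations $N$, its number of oracle calls $T$, and the level $\Delta$ that it tolerates. We ask whether tolerance has to be paid for in calls and iterations.

Accelerated methods for this regime were proposed by Lobanov and Gasnikov \cite{lg} for smooth losses and by Bychkov et al.\ \cite{src} for losses of smoothness order $\beta$. The latter use kernel estimators \cite{pt,bp} and tolerate noise of order $\eps^{\beta/(\beta-1)}/d$, which approaches $\eps/d$ only as $\beta\to\infty$. Loginov et al.\ \cite{log} reach $\eps^{\min\{\beta/(\beta-1),3/2\}}/\sqrt d$. All these levels are superlinear in $\eps$. The known impossibility results \cite{rl,pv} allow more: for smooth objectives they only start at $\max\{\eps^{3/2}/\sqrt d,\eps/d\}$, up to logarithms.

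The level $\eps/d$ has been reached by methods of a different kind. Simulated annealing \cite{bel} uses $\Ot(d^{4.5})$ evaluations of the full objective $f$, with a fixed perturbation. Obozov, Dvinskikh and Gasnikov \cite[Theorem~5(b)]{obo} allow adaptive noise and use $\Ot(d^3G^2/\eps^2)$ one-point calls, where $G$ bounds the size of the responses. Without noise, however, the complexity of two-point methods is linear in $d$ \cite{duchi}, and it is of order $d/\eps$ when $\sigma_*=0$ \cite{gc}.

Write $\kappa=LR^2/\eps$. Omitting logarithmic factors, our contributions are the following.
\begin{itemize}
\item For convex $L$-smooth losses we construct a polynomial-time method with
\[
N=\min\{\sqrt\kappa,d\},\qquad T=d\kappa+\frac{d\sigma_*^2R^2}{\eps^2},\qquad
\Delta=\max\Big\{\frac\eps d,\frac{\eps^{3/2}}{\sqrt{dL}\,R}\Big\}
\]
against an adaptive adversary (Theorem~\ref{t1}). It reaches $\eps/d$ without higher-order smoothness. It also handles stochastic noise, with an extra term in $T$.
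\item For large $d$ and $\kappa$, this $T$ is optimal among two-point methods, and this $\Delta$ is optimal among methods with polynomially many calls. If $\kappa\ge d^{\beta-1}$, smoothness of order $\beta$ improves neither (Theorem~\ref{t2}).
\item In high dimension, higher-order smoothness admits more noise, and we determine its price in the range of kernel methods (Theorem~\ref{t3}). For $\sigma_*=0$ the whole range is free exactly when $\beta\le5$. The lower bound needs large $\kappa$, $d\ge\kappa^3$, adaptive noise and queries of norm at most $dR$.
\end{itemize}

Our method builds on the online Newton methods of Lattimore and Gy\"orgy \cite{lgy} and their successors \cite{fok,bak}. From them we take the update of a Gaussian by damped Hessian estimates and the log-determinant bound on the cost of smoothing. The new ingredient is a recursion for the covariance that makes this update compatible with Nesterov acceleration. We use clipping as in \cite{gor}. The lower bounds borrow the belt construction of \cite{rl,pv} and the hidden subspace of \cite{rh}.

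\paragraph{Paper organization.}
Section~\ref{s:pre} fixes the notation and the model. Section~\ref{s:main} states the algorithm and the three theorems, with sketches of the proofs. Section~\ref{s:con} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or tensor, and $\|v\|_M^2=v^\top Mv$. The map $\clip_Y$ is the projection onto $[-Y,Y]$. We write $a\lesssim b$ for $a\le Cb$, where $C$ is absolute, or depends only on $\beta$ when $\beta$ is present. The notation $\Ot$ hides logarithmic factors. Throughout, $d\ge2$, the function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$, and
\[
\psi(x)=f(x)-f(x^*),\qquad \kappa=LR^2/\eps\ge1,\qquad \sigma=\sigma_*R/\eps .
\]

\begin{assum}[Convexity and $L$-smoothness]\label{a1}
For every $\xi$, the function $f(\cdot,\xi)$ is convex on $\R^d$ and its gradient is $L$-Lipschitz.
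\end{assum}

\begin{assum}[Higher-order smoothness]\label{a2}
For an integer $\beta\ge2$, every $\xi$ and $k=2,\dots,\beta$, the derivative of order $k-1$ of $f(\cdot,\xi)$ is $LR^{2-k}$-Lipschitz.
\end{assum}

For $\beta=2$ this adds nothing to Assumption~\ref{a1}.

\begin{assum}[Overparameterization \cite{ws}]\label{a3}
$\E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$.
\end{assum}

In one iteration a method submits a batch of pairs $(x,x')$. For each pair the oracle draws a fresh sample $\xi$ and returns
\[
\tilde f(x,\xi)=f(x,\xi)+\delta+\eta,\qquad \tilde f(x',\xi)=f(x',\xi)+\delta'+\eta' .
\]
This counts as two calls. Samples cannot be reused.

\begin{assum}[Adversarial noise]\label{a4}
The deterministic noise satisfies $|\delta|,|\delta'|\le\Delta$. It may depend on $f$ and on everything generated up to and including the current iteration. Given the previous iterations, the pairs $(\eta,\eta')$ are independent of each other and of the current queries and samples, and $\E\eta^2,\E\eta'^2\le s^2$. They need not be centered.
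\end{assum}

A method \emph{solves} the problem if its output $\hat x$ satisfies $\psi(\hat x)\le\eps$ with probability at least $9/10$, for every instance and every noise allowed by the assumptions. In the algorithm and in all proofs we rescale so that $R=\eps=1$. Then $L=\kappa$ and $\sigma_*=\sigma$.

\section{Main results: the AZO-SGD-VM algorithm}\label{s:main}

\subsection{Deterministic and stochastic adversarial noise}

Suppose that we smooth $f$ with a Gaussian of covariance $S$. The noise then biases the slope from a point $z$ towards $x^*$ by about $\Delta\|z-x^*\|_{S^{-1}}$. Smoothing costs about $\tr(S\nabla^2f)$. So $S$ should be wide along $z-x^*$ and narrow where $f$ is curved. Algorithm~\ref{alg} learns such a covariance as it runs.

Fix a failure probability $p\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Put $\ell=C_0\ln\big(d(2+\kappa+\sigma+s/\eps)/p\big)$ and, in the units $R=\eps=1$,
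\begin{equation}\label{eq:par}
\begin{gathered}
D=\min\{\ell^7d,\ \ell\sqrt{d\kappa}\},\qquad
\alpha=\frac{1}{\ell^3\min\{D,\sqrt\kappa\}},\qquad
\lambda=\frac1{\ell^5(d+D)},\\
V=\frac{\kappa+\sigma^2}{D^2}+s^2,\qquad Y=\ell^3DV,\qquad
B=\lceil\ell^{11}\alpha dD^2V\rceil,\qquad A_t=\frac{(1-\alpha)^{-t}}{\kappa}.
\end{gathered}
\end{equation}
Let $N$ be the first index with $A_N\ge2$.

\begin{algorithm}[ht]
\caption{Accelerated zero-order SGD with a variable metric (AZO-SGD-VM)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} the parameters \eqref{eq:par}; $x_0=z_0=0$, $P_0=I$, $S_0=D^{-2}I$.
\For{$t=1$ to $N$}
\State $m_t=(1-\alpha)x_{t-1}+\alpha z_{t-1}$ and $S_t=(1-\alpha)^2S_{t-1}+\alpha(2-\alpha)D^{-2}P_{t-1}^{-1}$.
\State For $i=1,\dots,B$ draw independent $Z_i,Z_i'\sim\Nor(0,I)$ and compute
\[
y_i=\clip_Y\Big(A_t\big[\tilde f(m_t+S_t^{1/2}Z_i,\xi_i)-\tilde f(m_t+S_t^{1/2}Z_i',\xi_i)\big]\Big).
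\]
\State $\hat g_t=S_t^{-1/2}\frac1B\sum_iy_iZ_i$ and $\hat H_t=S_t^{-1/2}\big[\frac1B\sum_iy_i(Z_iZ_i^\top-I)\big]S_t^{-1/2}$.
\State $P_t=P_{t-1}+\alpha\lambda\hat H_t$. If $P_t$ is not positive definite, return $x_{t-1}$.
\State $z_t=z_{t-1}-\alpha P_t^{-1}\big(\hat g_t+\lambda\hat H_t(z_{t-1}-m_t)\big)$.
\State $x_t=(1-\alpha)x_{t-1}+\alpha z_t$.
\EndFor
\State \Return $x_N$.
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{t1}
Let Assumptions~\ref{a1}, \ref{a3} and~\ref{a4} hold, and let
\[
\Delta\le\ell^{-9}\max\Big\{\frac\eps d,\ \frac{\eps^{3/2}}{\sqrt{dL}\,R}\Big\}.
\]
Then, with probability at least $1-p$, AZO-SGD-VM returns a point with $f(x_N)-f(x^*)\le\eps$. Its numbers of iterations and oracle calls are
\[
N=\Ot\Big(\min\Big\{\sqrt{\frac{LR^2}\eps},\,d\Big\}\Big),\qquad
T=\Ot\Big(\frac{dLR^2}\eps+\frac{d\sigma_*^2R^2}{\eps^2}+\frac{d^2\min\{d,\kappa\}\,s^2}{\eps^2}\Big).
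\]
\end{teo}

\textit{Sketch of the proof.} We show that the potential $A_t\,\E_Z\psi(x_t+S_t^{1/2}Z)+\frac12\|z_t-x^*\|_{P_t}^2$ stays below $2$.

\textbf{Step 1} (acceleration). A query point is distributed as a draw from $\Nor(x_{t-1},S_{t-1})$, moved towards $z_{t-1}$, plus fresh Gaussian noise. By convexity only the fresh noise has to be paid for. Its cost is proportional to $\tr(P_{t-1}^{-1}H_t)$, where $H_t$ is the smoothed Hessian. These costs sum to a log-determinant.

\textbf{Step 2} (growth of the metric). Enlarging $P_t$ increases the potential in proportion to $\|x^*-m_t\|^2_{H_t}$. An integration by parts bounds this by $\Ot(d)$ times the progress of the step. The damping $\lambda$ absorbs this factor.

\textbf{Step 3} (bias and second moment). While the potential is bounded, $\|z_{t-1}-x^*\|_{S_t^{-1}}\lesssim D$, so the bias costs $\Ot(\Delta D)$. Also $S_t\preceq2D^{-2}I$, so a two-point difference has second moment $\mathcal O(V)$. About $dD^2V$ calls control the fluctuations, and $D$ cancels from this product when $s=0$. \qed

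The complete proof is in Appendix~\ref{app1}. The method needs $\mathcal O(d^2)$ arithmetic operations per call. Stochastic noise of any level affects $N$ and $\Delta$ only through $\ell$.

\subsection{Optimality of the oracle complexity and of the noise level}

\begin{teo}\label{t2}
Consider the instances satisfying Assumptions~\ref{a1}--\ref{a4} with an integer $\beta\ge2$ and $s=0$.
\begin{itemize}
\item[(a)] If $\kappa\ge9$, every method that solves the problem makes $T=\Omega(dLR^2/\eps+d\sigma_*^2R^2/\eps^2)$ calls, even when $\Delta=0$.
\item[(b)] There is a constant $C_\beta$ with the following property. Let $\kappa\ge C_\beta$ and $\theta:=\sqrt{2\ln(4T+4)/d}\le1/20$. Then no method with $T$ calls solves the problem if
\[
\Delta\ge C_\beta\,\eps\,\theta\max\{\theta,\ \kappa^{-1/(2\beta-2)}\}.
\]
This holds even if $f(x,\xi)=f(x)$ and the noise is a fixed function of $x$.
\end{itemize}
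\end{teo}

\textit{Sketch of the proof.} In (a), only a fraction $\mathcal O(1/\kappa)$ of the samples may be informative, and each gives two linear measurements of $x^*$. The second term follows from Assouad's method, as in \cite{duchi}. In (b), the descent direction is hidden in a cone outside which $f$ is almost radial. \qed

The complete proof is in Appendix~\ref{app2}. For $\beta=2$ and queries in a ball, part (b) is due to \cite{pv}. For polynomial $T$ it matches the noise level of Theorem~\ref{t1}, up to logarithms, when $\beta=2$ or $\kappa\ge d^{\beta-1}$.

\begin{remark}
The bounds in \cite{src} contain the term $LR^2/\eps$ without a factor $d$. Part (a) shows that this factor cannot be omitted under two-point feedback.
\end{remark}

\subsection{Higher-order smoothness in high dimension}

When $d$ is large, kernel estimators tolerate more noise than Theorem~\ref{t1}, because they use a larger smoothing radius. A kernel removes the cubic Taylor term only in expectation, so this term still contributes variance. The next theorem shows that no two-point method avoids the resulting cost.

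\begin{teo}\label{t3}
Let Assumptions~\ref{a1}--\ref{a4} hold with an integer $\beta\ge3$ and $s=0$. There are constants $c_\beta,C_\beta>0$ such that the following holds for $\Delta\le c_\beta\,\eps\kappa^{-1/(\beta-1)}/\sqrt d$ and
\[
T_*=\frac{dLR^2}\eps+\frac{d\sigma_*^2R^2}{\eps^2}+\frac{d^3L^2R^4\Delta^4}{\eps^6}.
\]
\begin{itemize}
\item[(a)] Accelerated SGD with the kernel estimator solves the problem with $N=\Ot(\sqrt\kappa)$, $T=\Ot(T_*)$ and queries of norm at most $2R$.
\item[(b)] Let $\kappa\ge C_\beta$ and $d\ge\kappa^3$. Every method that solves the problem with queries of norm at most $dR$ makes $T\ge c_\beta T_*/\ln^2d$ calls.
\end{itemize}
\end{teo}

\textit{Sketch of the proof.}

\textbf{Step 1} (upper bound). We take the radius $h\asymp\sqrt d\,\Delta$. The quadratic term cancels in a symmetric difference, and the cubic term adds $d\kappa^2h^4$ to the second moment.

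\textbf{Step 2} (lower bound). The minimizer lies in a hidden subspace of dimension $\lfloor d/2\rfloor$, and each loss has a random cubic term across this subspace. The adversary erases the signal in pairs closer than about $h$. In wider pairs the cubic term masks it, unless the pair is nearly parallel to the subspace. Finding enough such pairs takes almost $d^2$ calls. \qed

The complete proof is in Appendix~\ref{app3}. Let $\sigma_*=0$ and ignore logarithms. The last term of $T_*$ is dominated by the first exactly when $\Delta\lesssim\eps\kappa^{-1/4}/\sqrt d$. This covers the whole range of the theorem for $\beta\le5$. For $\beta\ge6$ the top of the range costs $d\kappa^{2-4/(\beta-1)}$ calls instead of $d\kappa$.

\begin{remark}
The hard losses in part (b) have a common minimizer, but their minimal values depend on $\xi$. The noise depends on the history. We do not claim the bound for a fixed noise function $\delta(x)$.
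\end{remark}

\section{Conclusion}\label{s:con}

For smooth convex losses with two-point feedback, one accelerated method attains both the optimal oracle complexity and the maximum admissible noise level, up to logarithms. For highly smooth losses in high dimension, adaptive noise creates a trade-off between the two, which begins after order five. We have not shown that the iteration counts, or the term with $s$ in Theorem~\ref{t1}, are optimal. For $\beta\ge3$ we have not determined the trade-off at intermediate dimensions. The powers of $\ell$ are not optimized.

\appendix
\section{Appendix}

Recall that $R=\eps=1$. Convexity and smoothness give the standard bounds
\begin{equation}\label{eq:growth}
\|\nabla f(x)\|^2\le2\kappa\psi(x),\qquad \E\|\nabla f(x,\xi)\|^2\le2\sigma^2+4\kappa\psi(x).
\end{equation}
For the second, bound $\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|^2$ by $2\kappa$ times the Bregman divergence of $f(\cdot,\xi)$, whose mean is $\psi(x)$.

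\subsection{Proof of Theorem~\ref{t1}}\label{app1}

The constants in $\lesssim$ do not depend on $C_0$, which is chosen last. Thus a positive power of $\ell$ dominates any of them. Each of $d,\kappa,D,V,1/V,Y,N,B,1/p$ is at most $e^{\ell/100}$. The definitions also give
\begin{equation}\label{eq:facts}
A_t\le4,\quad \alpha N\le\ell,\quad \alpha\ge\frac1{\ell^{10}d},\quad \lambda D\le\ell^{-5},\quad B\ge\ell^8d,\quad \Delta\le\frac1{\ell^2D}.
\end{equation}
Hence $N\le\ell^4\min\{D,\sqrt\kappa\}$ and $T=2NB\lesssim\ell^{12}d(\kappa+\sigma^2+D^2s^2)$, as claimed. It remains to prove accuracy.

\medskip\textbf{Auxiliary lemmas.} Let $Z\sim\Nor(0,I)$.

\begin{lem}\label{l1}
If $\varphi\ge0$, $\|\varphi(Z)\|_{L^2}\le e^\ell$, and $q$ is a polynomial of degree at most $k$, then
\[
\E[\varphi(Z)|q(Z)|]\le e^2\ell^{k/2}\|q(Z)\|_{L^2}(\E\varphi(Z)+1).
\]
\end{lem}
\begin{proof}
By H\"older's inequality the left side is at most $\|q\|_{L^\ell}\|\varphi\|_{L^1}^{1-2/\ell}\|\varphi\|_{L^2}^{2/\ell}$. Gaussian hypercontractivity \cite[Chapter~5]{jan} gives $\|q\|_{L^\ell}\le\ell^{k/2}\|q\|_{L^2}$.
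\end{proof}

Let $X=m+S^{1/2}Z$, where $S\succ0$, $\tr S\le2$ and $\|m-x^*\|\le3$. Put $\rho(x)=\langle\nabla f(x),x-x^*\rangle$ and
\begin{equation}\label{eq:def}
G=\E\psi(X),\qquad \varrho=\E\rho(X),\qquad g=\E\nabla f(X),\qquad H=\E\nabla^2f(X).
\end{equation}
The Hessian exists almost everywhere, and $0\preceq H\preceq\kappa I$. Since $0\le\psi(x)\le\rho(x)\le\kappa\|x-x^*\|^2$, we have $G\le\varrho$, and Lemma~\ref{l1} applies to $\psi(X)$ and $\rho(X)$. Integration by parts gives
\begin{equation}\label{eq:stein}
S^{1/2}g=\E[\psi(X)Z],\qquad S^{1/2}HS^{1/2}=\E[\psi(X)(ZZ^\top-I)].
\end{equation}
Therefore
\begin{equation}\label{eq:self}
\|S^{1/2}g\|\lesssim\sqrt\ell\,(G+1),\qquad \|S^{1/2}HS^{1/2}\|\lesssim\ell(G+1),\qquad \tr(SH)\lesssim\ell\sqrt d\,(G+1).
\end{equation}

\begin{lem}\label{l2}
$\|x^*-m\|_H^2\lesssim\ell^2\big(d+\|x^*-m\|_{S^{-1}}\big)(\varrho+1)$.
\end{lem}
\begin{proof}
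Let $v=S^{-1/2}(x^*-m)$, $\varphi(Z)=\psi(X)$, $q_1=\langle Z,v\rangle$ and $q_2=\|Z\|^2-d$. Then $\rho(X)=\langle\nabla\varphi(Z),Z-v\rangle$. For a polynomial $q$, integration by parts gives
\[
\E[\rho(X)q]=\E\big[\varphi\cdot\big((q_2-q_1)q-\langle Z-v,\nabla q\rangle\big)\big].
\]
Take $q=q_1+q_2$, for which $\langle Z-v,\nabla q\rangle=2\|Z\|^2-q_1-\|v\|^2$. By \eqref{eq:stein},
\[
\|x^*-m\|_H^2=\E[\varphi\cdot(q_1^2-\|v\|^2)]=\E[\varphi\cdot(q_2^2-2\|Z\|^2+q_1)]-\E[\rho(X)(q_1+q_2)].
\]
Both polynomials on the right have degree at most four and $L^2$ norm $\lesssim d+\|v\|$. Apply Lemma~\ref{l1}.
\end{proof}

The last lemma is the Ahlswede--Winter bound \cite{aw} with contractions inserted.

\begin{lem}\label{l3}
Let $M_0=0$ and $M_j=J_jM_{j-1}J_j^\top+W_j$. Here $W_j$ are symmetric $n\times n$ martingale differences, and $J_j$ are predictable with $\|J_j\|\le1$. Suppose that $\|W_j\|\le u/\ell$ and $\sum_j\|\E_{j-1}W_j^2\|\le u^2/\ell$ almost surely. Then $\P(\max_j\|M_j\|>2u)\le2ne^{-\ell}$.
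\end{lem}
\begin{proof}
Let $\gamma=\ell/u$ and $\Phi(M)=\tr e^{\gamma M}+\tr e^{-\gamma M}$. This is an increasing function of the singular values of $M$, so $\Phi(JMJ^\top)\le\Phi(M)$ when $\|J\|\le1$. Also $\E_{j-1}e^{\pm\gamma W_j}\preceq I+\gamma^2\E_{j-1}W_j^2$. By the Golden--Thompson inequality, $\Phi(M_j)\exp(-\gamma^2\sum_{i\le j}\|\E_{i-1}W_i^2\|)$ is a nonnegative supermartingale. It starts at $2n$ and exceeds $e^\ell$ if $\|M_j\|>2u$. The maximal inequality finishes the proof.
\end{proof}

The lemma applies to vectors $w\in\R^d$ through the matrix $\left(\begin{smallmatrix}0&w^\top\\w&0\end{smallmatrix}\right)$.

\medskip\textbf{The induction.} Let $G_t,\varrho_t,g_t,H_t$ be the quantities \eqref{eq:def} for $(m_t,S_t)$. Put $a_t=\alpha A_t=A_t-A_{t-1}$ and
\[
\Gamma_t=\E_Z\psi(x_t+S_t^{1/2}Z),\qquad \Psi_t=A_t\Gamma_t+\tfrac12\|z_t-x^*\|_{P_t}^2,\qquad \bar P_t=I+\lambda\sum_{j\le t}a_jH_j .
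\]
Call an index $k$ \emph{good} if $\frac12\bar P_k\preceq P_k\preceq\frac32\bar P_k$ and $\Psi_k\le2$. Since $\Gamma_0\le\frac\kappa2(1+d/D^2)\le\kappa$, we have $\Psi_0\le\frac32$, so $0$ is good. Call iteration $t$ \emph{active} if $0,\dots,t-1$ are good. This property and the matrix $\bar P_t$ are determined before iteration $t$.

We show that with probability at least $1-p$ every active $t$ is good. Then $N$ is good, and Jensen's inequality gives $\psi(x_N)\le\Gamma_N\le2/A_N\le1$. Below, $t$ is active.

\medskip\textbf{Step 1} (geometry). The matrices $\bar P_k$ increase, so $\frac12I\preceq P_j\preceq3P_k$ for $j\le k<t$. Hence $z_0,\dots,z_{t-1}$ and $m_t$ lie within distance $3$ of $x^*$. The matrix $S_t$ is a convex combination of the matrices $D^{-2}P_j^{-1}$, $j<t$. Therefore
\begin{equation}\label{eq:S}
\frac{P_{t-1}^{-1}}{3D^2}\preceq S_t\preceq\frac{2I}{D^2}.
\end{equation}
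In particular, \eqref{eq:self} and Lemma~\ref{l2} apply. Unrolling the recursions gives
\begin{align*}
m_t-x^*&=(1-\alpha)^t(z_0-x^*)+\sum_{j=1}^t\alpha(1-\alpha)^{t-j}(z_{\min\{j,t-1\}}-x^*),\\
D^2S_t&=(1-\alpha)^{2t}I+\sum_{j=1}^t\alpha(2-\alpha)(1-\alpha)^{2(t-j)}P_{j-1}^{-1}.
\end{align*}
For $M_j\succ0$, the Cauchy--Schwarz inequality gives $\|\sum b_j\|^2_{(\sum M_j)^{-1}}\le\sum\|b_j\|^2_{M_j^{-1}}$. Hence $\|m_t-x^*\|_{S_t^{-1}}^2\le D^2(1+12\alpha t)$. Put $v_t=S_t^{-1/2}(x^*-m_t)$ and $w_t=S_t^{-1/2}(z_{t-1}-m_t)$. Together with \eqref{eq:S}, we obtain
\begin{equation}\label{eq:vw}
\|v_t-w_t\|\lesssim D,\qquad \|v_t\|+\|w_t\|\lesssim D\sqrt\ell .
\end{equation}

\textbf{Step 2} (the acceleration inequality). Take independent $X^-\sim\Nor(x_{t-1},S_{t-1})$ and $W\sim\Nor(0,\alpha(2-\alpha)D^{-2}P_{t-1}^{-1})$. Then $X=(1-\alpha)X^-+\alpha z_{t-1}+W$ has law $\Nor(m_t,S_t)$. By convexity,
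\[
(1-\alpha)\big(f(X)-f(X^-)\big)\le(1-\alpha)\langle\nabla f(X),X-X^-\rangle=\langle\nabla f(X),\alpha(z_{t-1}-X)+W\rangle .
\]
Take expectations and integrate by parts in $W$. With $\tau_t=D^{-2}\tr(P_{t-1}^{-1}H_t)$ we get
\begin{equation}\label{eq:acc}
(1-\alpha)(G_t-\Gamma_{t-1})+\alpha\varrho_t\le\alpha\langle g_t,z_{t-1}-x^*\rangle+2\alpha\tau_t .
\end{equation}
We claim that the right side is at most $(G_t+1)/2$.
\begin{itemize}
\item Case 1: $\sqrt\kappa\le D$. By \eqref{eq:growth} the first term is at most $3\alpha\sqrt{2\kappa G_t}\lesssim\ell^{-3}(G_t+1)$. The second is at most $4\ell^{-3}d\sqrt\kappa/D^2$, and $d\sqrt\kappa\le D^2$ for either value of $D$.
\item Case 2: $D<\sqrt\kappa$. Now $\alpha D=\ell^{-3}$ and $\tau_t\le3\tr(S_tH_t)$. By \eqref{eq:self} and \eqref{eq:vw}, both terms are $\lesssim\ell^{-2}(G_t+1)$.
\end{itemize}
Since $\varrho_t\ge G_t$, it follows that $G_t\le2(1-\alpha)\Gamma_{t-1}+1$. Hence
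\begin{equation}\label{eq:G}
A_t(G_t+1)\le12 .
\end{equation}

\textbf{Step 3} (total cost of smoothing). We show that
\begin{equation}\label{eq:tau}
\sum_{j\le t}a_j\tau_j\lesssim1/\ell .
\end{equation}
If $D=\ell\sqrt{d\kappa}$, this follows from $\tau_j\le2\ell^{-2}$ and $\sum a_j\le4$.

Let $D=\ell^7d$. First, $\lambda a_jH_j\preceq\bar P_{j-1}$. In Case 1 this holds because $\lambda a_j\kappa\le4\ell^{-3}\lambda D$. In Case 2, the bounds \eqref{eq:self}, \eqref{eq:S} and \eqref{eq:G} give $A_jH_j\preceq C\ell D^2\bar P_{j-1}$, while $\alpha\lambda D^2\le\ell^{-8}$. Since $x\le2\ln(1+x)$ on $[0,1]$,
\[
a_j\tau_j\le\frac2{\lambda D^2}\tr\big(\bar P_{j-1}^{-1}(\bar P_j-\bar P_{j-1})\big)\le\frac4{\lambda D^2}\ln\frac{\det\bar P_j}{\det\bar P_{j-1}} .
\]
As $\bar P_t\preceq(1+4\kappa)I$, the sum is $\lesssim d\ell/(\lambda D^2)\lesssim1/\ell$.

\medskip\textbf{Step 4} (bias and second moment of the estimates). Define the errors
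\[
u_t=S_t^{1/2}(\hat g_t-A_tg_t),\qquad U_t=S_t^{1/2}(\hat H_t-A_tH_t)S_t^{1/2}.
\]
In this step expectations are conditional on the previous iterations. Let $y_i^\circ$ be the argument of $\clip_Y$ with $\delta,\delta'$ removed. The Gaussian Poincar\'e inequality, \eqref{eq:growth}, \eqref{eq:S} and \eqref{eq:G} give
\[
\E(y_i^\circ)^2\lesssim A_t^2\|S_t\|(\sigma^2+\kappa G_t)+s^2\lesssim V .
\]
By \eqref{eq:stein} and independence, $\E[y_i^\circ Z_i]=A_tS_t^{1/2}g_t$ and $\E[y_i^\circ(Z_iZ_i^\top-I)]=A_tS_t^{1/2}H_tS_t^{1/2}$.

The set
\[
\mathcal G_t=\big\{Z:\ \|Z\|^2\le4d\ell,\ \ |\langle Z,v_t\rangle|\le2\sqrt\ell\|v_t\|,\ \ |\langle Z,w_t\rangle|\le2\sqrt\ell\|w_t\|\big\}
\]
has Gaussian measure at least $1-3e^{-\ell}$. Put $y_i^\flat=\clip_Y(y_i^\circ)\mathbf 1\{Z_i\in\mathcal G_t\}$. Let $e$ be a unit vector, and let $q$ be $\langle e,Z_i\rangle$ or $\langle e,Z_i\rangle^2-1$. Outside an event of probability $4e^{-\ell}$ we have $|q|\le4\ell$ and $|y_i^\circ-y_i^\flat|\le(y_i^\circ)^2/Y$. On that event we use $|y_i^\circ-y_i^\flat|\le|y_i^\circ|$ and H\"older's inequality. Thus
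\[
\E|(y_i^\circ-y_i^\flat)q|\lesssim\ell V/Y+\sqrt V e^{-\ell/4}\lesssim\frac1{\ell^2D}.
\]
Similarly $\E[(y_i^\flat)^2\langle e,Z_i\rangle^2]\lesssim\ell V+Y^2e^{-\ell/2}\lesssim\ell V$. On $\mathcal G_t$ we have $(ZZ^\top-I)^2\preceq4d\ell ZZ^\top+I$, so
\begin{equation}\label{eq:mv}
\big\|\E[(y_i^\flat)^2(Z_iZ_i^\top-I)^2]\big\|\lesssim d\ell^2V .
\end{equation}

Let $\mathcal E$ be the event that, in every active iteration, all $Z_i$ lie in $\mathcal G_t$ and $\|\frac1B\sum_iZ_iZ_i^\top\|\le9$. A $B\times d$ Gaussian matrix with $B\ge d$ has norm above $3\sqrt B$ with probability at most $e^{-B/2}$ \cite{ver}. So $\P(\mathcal E^c)\lesssim NBe^{-\ell}$.

On $\mathcal E$ we have $|y_i-y_i^\flat|\le8\Delta$, whatever the adversary does. Also $\frac1B\sum_i|q(Z_i)|\le10$ for all $q$ as above simultaneously. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:dec}
\begin{aligned}
u_t&=\frac1B\sum_i\big(y_i^\flat Z_i-\E[y_i^\flat Z_i]\big)+r_t,\\
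U_t&=\frac1B\sum_i\big(y_i^\flat(Z_iZ_i^\top-I)-\E[y_i^\flat(Z_iZ_i^\top-I)]\big)+r_t',
\end{aligned}
\qquad \|r_t\|,\|r_t'\|\lesssim\frac1{\ell^2D}.
\end{equation}

\textbf{Step 5} (concentration). Put
\[
e_t(b)=\langle u_t,b\rangle+\tfrac\lambda2b^\top U_tb,\qquad \zeta_t=\alpha\nabla e_t(w_t),\qquad M_t=\bar P_t^{-1/2}(P_t-\bar P_t)\bar P_t^{-1/2}.
\]
We claim that with probability at least $1-p$, for all active $t$,
\begin{equation}\label{eq:conc}
\text{(i) }\Big|\alpha\sum_{j\le t}\big(e_j(v_j)-e_j(w_j)\big)\Big|\lesssim\frac1\ell,\qquad
\text{(ii) }D\|\zeta_t\|\lesssim\frac{\sqrt\alpha}\ell,\qquad
\text{(iii) }\|M_t\|+\alpha\lambda D^2\|U_t\|\lesssim\frac1\ell .
\end{equation}
Note that $M_t=J_tM_{t-1}J_t^\top+\alpha\lambda K_tU_tK_t^\top$. Here $J_t=\bar P_t^{-1/2}\bar P_{t-1}^{1/2}$ and $K_t=\bar P_t^{-1/2}S_t^{-1/2}$ are predictable, $\|J_t\|\le1$ and $\|K_t\|\lesssim D$.

Substitute \eqref{eq:dec}. By \eqref{eq:vw}, the remainders contribute $\lesssim\alpha\ell^{-2}$ per iteration to each quantity. This is small enough because $\alpha N\le\ell$.

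What is left are martingales, which we stop at the first inactive iteration. Their increments are the centered versions of $\frac\alpha By_i^\flat q(Z_i)$, with the following $q$.
\begin{itemize}
\item For (i), $q=\langle Z,v_t-w_t\rangle+\frac\lambda2\big(\langle Z,v_t\rangle^2-\|v_t\|^2-\langle Z,w_t\rangle^2+\|w_t\|^2\big)$. On $\mathcal G_t$, $|q|\lesssim D\ell$.
\item For (ii), $q=D\big(Z+\lambda(ZZ^\top-I)w_t\big)$. On $\mathcal G_t$, $\|q\|\lesssim D\sqrt{d\ell}$.
\item For (iii), $q=\lambda K(ZZ^\top-I)K^\top$ with $K=K_t$ or $K=DI$. On $\mathcal G_t$, $\|q\|\lesssim\lambda D^2d\ell$.
\end{itemize}
By \eqref{eq:par}, $\alpha Y/B\le\ell^{-8}/(dD)$ and $\alpha^2V/B\le\alpha\ell^{-11}/(dD^2)$. For the variances we use $\E(y_i^\flat)^2\lesssim V$ in (i) and (ii), and \eqref{eq:mv} in (iii). Up to constants, this gives the following bounds.
\begin{center}
\begin{tabular}{llll}
\toprule
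& increment & sum of variances & $u$ in Lemma~\ref{l3}\\
\midrule
(i), all iterations & $\ell^{-7}$ & $\ell^{-8}$ & $1/\ell$\\
(ii), one iteration & $\ell^{-15/2}d^{-1/2}\le\ell^{-5/2}\sqrt\alpha$ & $\alpha\ell^{-10}$ & $\sqrt\alpha/\ell$\\
(iii), all iterations or one & $\ell^{-12}$ & $\ell^{-18}$ & $1/\ell$\\
\bottomrule
\end{tabular}
\end{center}
Lemma~\ref{l3} applies in every row. The total failure probability is $\lesssim N(B+d)e^{-\ell}$, so it is at most $p$.

\medskip\textbf{Step 6} (convergence). Assume \eqref{eq:conc}. By (iii), $\frac12\bar P_t\preceq P_t\preceq\frac32\bar P_t$, so the algorithm does not stop. Write $\theta=z_t-z_{t-1}$ and $\bar\theta=S_t^{-1/2}\theta$. By \eqref{eq:S}, $\|\bar\theta\|^2\le3D^2\|\theta\|_{P_{t-1}}^2$. We have $x_t=m_t+\alpha\theta$, and we first show that
\begin{equation}\label{eq:sm}
A_t\Gamma_t\le A_tG_t+a_t\langle g_t,\theta\rangle+\tfrac18\|\theta\|^2_{P_{t-1}} .
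\end{equation}
In Case 1 this follows from $\kappa$-smoothness, since $A_t\kappa\alpha^2\le4\ell^{-6}$. In Case 2,
\[
\bar\theta=-S_t^{-1/2}P_t^{-1}S_t^{-1/2}\big[a_t\big(S_t^{1/2}g_t+\lambda S_t^{1/2}H_tS_t^{1/2}w_t\big)+\zeta_t\big].
\]
The matrix in front has norm $\lesssim D^2$. By \eqref{eq:self}, \eqref{eq:vw}, \eqref{eq:G} and (ii), the bracket has norm $\lesssim1/D$. So $b=\alpha\bar\theta$ satisfies $\|b\|\lesssim\ell^{-3}$. Expand $\Gamma_t=\E_Z[\psi(m_t+S_t^{1/2}Z)e^{\langle b,Z\rangle-\|b\|^2/2}]$ in Hermite polynomials. The term of degree $k$ of the exponential has $L^2$ norm $\|b\|^k/\sqrt{k!}$. By Lemma~\ref{l1} and \eqref{eq:G},
\[
A_t\big(\Gamma_t-G_t-\alpha\langle g_t,\theta\rangle\big)\lesssim\sum_{k\ge2}(\sqrt\ell\,\|b\|)^k\lesssim\ell\|b\|^2\lesssim\ell^{-5}\|\theta\|_{P_{t-1}}^2 .
\]
This proves \eqref{eq:sm}. Combining it with \eqref{eq:acc} multiplied by $A_t$ gives
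\begin{equation}\label{eq:one}
A_t\Gamma_t-A_{t-1}\Gamma_{t-1}\le a_t(G_t-\varrho_t)+a_t\langle g_t,z_t-x^*\rangle+2a_t\tau_t+\tfrac18\|\theta\|_{P_{t-1}}^2 .
\end{equation}

Let $Q(x)=\langle\hat g_t,x-m_t\rangle+\frac\lambda2(x-m_t)^\top\hat H_t(x-m_t)$. The point $z_t$ minimizes $\frac12\|x-z_{t-1}\|^2_{P_{t-1}}+\alpha Q(x)$, a quadratic with Hessian $P_t$. Hence
\begin{equation}\label{eq:two}
\tfrac12\|z_t-x^*\|_{P_t}^2-\tfrac12\|z_{t-1}-x^*\|_{P_{t-1}}^2=\alpha\big(Q(x^*)-Q(z_t)\big)-\tfrac12\|\theta\|_{P_{t-1}}^2 .
\end{equation}
Since $H_t\succeq0$,
\[
\alpha\big(Q(x^*)-Q(z_t)\big)\le a_t\langle g_t,x^*-z_t\rangle+\tfrac12a_t\lambda\|x^*-m_t\|_{H_t}^2+\alpha\big(e_t(v_t)-e_t(w_t+\bar\theta)\big).
\]
Lemma~\ref{l2} and \eqref{eq:vw} give $\lambda\|x^*-m_t\|^2_{H_t}\le\ell^{-2}(\varrho_t+1)$. Young's inequality and (iii) give
\[
\alpha\big(e_t(w_t)-e_t(w_t+\bar\theta)\big)=-\langle\zeta_t,\bar\theta\rangle-\tfrac12\alpha\lambda\bar\theta^\top U_t\bar\theta\le6D^2\|\zeta_t\|^2+\tfrac14\|\theta\|_{P_{t-1}}^2 .
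\]
Now add \eqref{eq:one} and \eqref{eq:two}. Because $\varrho_t\ge G_t$, we have $G_t-\varrho_t+\ell^{-2}(\varrho_t+1)\le\ell^{-2}(G_t+1)$. Using \eqref{eq:G}, we obtain
\[
\Psi_t-\Psi_{t-1}\le12\alpha\ell^{-2}+2a_t\tau_t+\alpha\big(e_t(v_t)-e_t(w_t)\big)+6D^2\|\zeta_t\|^2 .
\]
Sum over the iterations up to $t$ and use \eqref{eq:tau}, (i), (ii) and $\alpha N\le\ell$. This gives $\Psi_t\le\frac32+C/\ell\le2$. So $t$ is good. \qed

\subsection{Proof of Theorem~\ref{t2}}\label{app2}

We draw the instance at random and fix the internal randomness of the method. The losses in part (a) are quadratic, so they satisfy Assumption~\ref{a2} for every $\beta$.

\medskip\textbf{The term $d\kappa$.} Let $w$ be uniform on the unit sphere. Let $f(x,\xi)=\xi\frac\kappa2\|x-w\|^2$, where $\xi\in\{0,1\}$ and $\P(\xi=1)=5/\kappa$. Then $\sigma_*=0$ and $\psi(x)=\frac52\|x-w\|^2$.

Suppose that there are at most $d\kappa/200$ pairs. With probability at least $1/2$, at most $d/20$ of them have $\xi=1$. Condition on such a sequence of samples. The method learns at most $d/10$ adaptively chosen linear measurements of $w$. Let $w_\perp$ be the component of $w$ orthogonal to their span. By rotation invariance, $\E\|w-w_\perp\|^2\le1/10$, and $w_\perp$ is symmetric given the observations. So with probability at least $\frac45\cdot\frac12$ we have $\|w_\perp\|^2\ge\frac12$ and $\langle\hat x,w_\perp\rangle\le0$. In that case $\psi(\hat x)\ge5/4$. The method fails with probability at least $1/5$.

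\medskip\textbf{The term $d\sigma^2$.} Let $w$ be uniform on $\{\pm d^{-1/2}\}^d$, let $\xi\sim\Nor(0,\sigma^2I/d)$, and let $f(x,\xi)=\frac92\|x\|^2-\langle9w+\xi,x\rangle$. A pair reveals at most $\Pi(9w+\xi)$, where $\Pi$ is a projection of rank two. Flipping $w_j$ changes the law of this vector by Kullback--Leibler divergence $162\,\Pi_{jj}/\sigma^2$.

By the chain rule, the divergence between transcripts of $n$ pairs, averaged over $j$ and $w$, is at most $324n/(d\sigma^2)$. For $n\le d\sigma^2/16200$, Pinsker's inequality bounds the average total variation by $1/10$. The expected fraction of wrong signs in $\hat x$ is then at least $0.45$. So with probability above $1/4$ at least a quarter of the signs are wrong, and $\psi(\hat x)\ge9/8$. This proves (a).

\medskip\textbf{A hard function for (b).} Let $2\theta\le h\le1/10$. Fix a smooth even cutoff $\omega$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $\chi$ by
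\[
\chi(0)=1,\qquad\chi'(0)=0,\qquad\chi''(u)=\omega(u/h)(1+u^2)^{-3/2}.
\]
Then $\chi(u)=\sqrt{1+u^2}$ for $|u|\le h$, $|\chi'|\le2h$ and $\chi-u\chi'\ge1-2h^2>0$. So $r\chi(t/r)$ is convex in $(t,r)$ and increasing in $r$. We extend it to $r=0$ by continuity.

Fix a smooth convex $\phi$ with $\phi(u)=0$ for $u\le-1$ and $\phi(u)=u$ for $u\ge1$. The function $\mathsf m(a,b)=b+\phi(a-b)$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument. For a unit vector $w$ write $t=\langle w,x\rangle$ and $r=\|x-tw\|$, and set
\[
a(x)=\frac{r\chi(t/r)}{2h}-3,\qquad b(x)=\sqrt{1+(t-1)^2},\qquad f=3\,\mathsf m(a,b).
\]
The function $f$ is convex and $f\ge3b\ge3$. Since $a\le r/(2h)+|t|-3$ and $b\ge|t|-1$, we have $f=3b$ for $r\le2h$. Thus $f$ is smooth, with minimum $3$ at $w$.

To bound the derivatives for $r\ge2h$, write $\chi(u)=1+h^2\chi_0(u/h)$ and $\Phi(t,u)=u\chi_0(t/u)$. Then $a=r/(2h)+\frac12\Phi(t,hr)-3$. The derivatives of $\chi_0$ are bounded uniformly in $h$, and $\chi_0$ is affine on each side of $[-2,2]$. So the derivatives of $\Phi$ of order $k\ge1$ are $\lesssim u^{1-k}$. By the chain rule, the $k$th derivative of $a$ is $\lesssim h^{-1}r^{1-k}+(hr)^{1-k}$. This is $\lesssim h^{-1}$ for $k=1$ and $\lesssim h^{2-2k}$ for $k\ge2$. The derivatives of $b$ and $\phi$ are bounded. Hence the $k$th derivative of $f$ is $\lesssim h^{2-2k}$ for $2\le k\le\beta$. Assumption~\ref{a2} therefore holds with $h=\max\{2\theta,C\kappa^{-1/(2\beta-2)}\}$, and $h\le1/10$ for large $\kappa$.

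\medskip\textbf{Hiding the direction.} Call $x$ \emph{typical} if $|t|\le\theta\|x\|$. Then $|t|\le hr$, so $a(x)=\|x\|/(2h)-3$. Let $f_0(x)=3\,\mathsf m(\|x\|/(2h)-3,\sqrt2)$, which does not depend on $w$.

At a typical point $|b-\sqrt2|\le\theta\|x\|$. If also $\|x\|\ge12h$, then $a\ge\sqrt2+\theta\|x\|+1$, and so $f=f_0=3a$. Hence $|f-f_0|\le36\theta h\le0.18$ at all typical points. In particular $\psi\ge3\sqrt2-3.18>1$ there.

If $\Delta\ge36\theta h$, the oracle may return $f_0$ at typical points and $f$ elsewhere. Run the method on $f_0$. This fixes $T$ queries and an output. For uniform $w$, each of these points is atypical with probability at most $2e^{-d\theta^2/2}=1/(2T+2)$. So with probability at least $1/2$ all of them are typical. The real run then coincides with this one, and it fails. \qed

\subsection{Proof of Theorem~\ref{t3}}\label{app3}

\textbf{The kernel estimator.} Let $r$ be uniform on $[-1,1]$ and $e$ uniform on the unit sphere. Let $K$ be a polynomial with $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for $2\le j\le\beta-1$. As in \cite{bp,src}, let $\hat g$ be the average of $B\ge d$ copies of
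\[
\frac d{2h}\big(\tilde f(m+hre,\xi)-\tilde f(m-hre,\xi)\big)K(r)e .
\]
Without noise its mean is $\E[rK(r)\nabla f(m+hrU)]$, with $U$ uniform in the unit ball. By Taylor's formula this is within $C\kappa h^{\beta-1}$ of $\nabla f(m)$. The noise changes $\hat g$ by a vector of norm $\lesssim(d\Delta/h)\|\frac1B\sum_ie_ie_i^\top\|^{1/2}$, and $\E\|\frac1B\sum_ie_ie_i^\top\|\lesssim1/d$ \cite{ver}.

The noiseless difference is odd in $e$. Its gradient in $e$ is $hr\big(\nabla f(m+hre,\xi)+\nabla f(m-hre,\xi)\big)$, and the sum in brackets is within $\kappa h^2$ of $2\nabla f(m,\xi)$. Apply the Poincar\'e inequality on the sphere and \eqref{eq:growth}. We get $\hat g-\nabla f(m)=\nu+b$, where
\[
\E\nu=0,\qquad\E\|\nu\|^2\lesssim\frac dB\big(\sigma^2+\kappa\psi(m)+\kappa^2h^4\big),\qquad \E\|b\|^2\lesssim b_0^2:=\kappa^2h^{2\beta-2}+\frac{d\Delta^2}{h^2}.
\]
Take $h=C_1\sqrt d\,\Delta$, or any sufficiently small $h$ if $\Delta=0$. For large $C_1$, and then small $c_\beta$, we have $h\le1$, and $b_0$ is below any given constant.

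\medskip\textbf{Convergence.} We use the scheme of \cite{lan}. Let $\alpha=1/(10\sqrt\kappa)$, define $A_t,a_t,m_t,x_t$ as before, and let $z_t$ be the projection of $z_{t-1}-a_t\hat g$ onto the unit ball. Stop at the first $N$ with $A_N\ge20$. Then $A_t\le40$ and $N=\Ot(\sqrt\kappa)$. With $\theta=z_t-z_{t-1}$, convexity, smoothness and the projection inequality give
\begin{align*}
A_t\psi(x_t)&\le A_{t-1}\psi(x_{t-1})+a_t\langle\nabla f(m_t),z_t-x^*\rangle+\tfrac14\|\theta\|^2,\\
\tfrac12\|z_t-x^*\|^2&\le\tfrac12\|z_{t-1}-x^*\|^2+a_t\langle\hat g,x^*-z_t\rangle-\tfrac12\|\theta\|^2 .
\end{align*}
So $\Psi_t=A_t\psi(x_t)+\frac12\|z_t-x^*\|^2$ satisfies $\Psi_0\le1$ and
\[
\Psi_t-\Psi_{t-1}\le a_t\langle\nu+b,x^*-z_{t-1}\rangle+a_t^2\|\nu+b\|^2 .
\]
Apply $\psi(y+u)\le2\psi(y)+\kappa\|u\|^2$ with $y=(1-\alpha)x_{t-1}+\alpha x^*$ and $u=\alpha(z_{t-1}-x^*)$. This gives $A_t\psi(m_t)\le2\Psi_{t-1}+2$. Hence, as long as $\E\Psi_{t-1}\le2$,
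\[
\E\Psi_t-\E\Psi_{t-1}\lesssim a_t\Big(b_0+b_0^2+\frac{\alpha d}B(\kappa+\sigma^2+\kappa^2h^4)\Big).
\]
Choose $B=\lceil C_2\alpha d(\kappa+\sigma^2+\kappa^2h^4)\rceil\ge d$ with large $C_2$. Since $\sum a_t\le40$, induction gives $\E\Psi_N\le2$. Thus $\E\psi(x_N)\le1/10$, and Markov's inequality proves (a).

\medskip\textbf{A hard instance for (b).} Put $h=c\,\Delta\sqrt{d/\ln d}\le1$, with a small absolute constant $c$. By Theorem~\ref{t2}(a) it suffices to prove $T\gtrsim d\kappa^2h^4$, and we may assume $\kappa h^4\ge1$. In particular $\Delta\ge1/d$. Suppose that $T\le c'd\kappa^2h^4$ for a small constant $c'$. Then $T\le d^{5/3}$. Below, $o(1)$ refers to $d\to\infty$, and $d\ge C_\beta^3$ is as large as needed.

Let $n=\lfloor d/2\rfloor$. Let $E$ be a uniformly random subspace of dimension $n$, with projection $P_E$, and let $\Pi=I-P_E$. Given $E$, draw $w\sim\Nor(0,P_E/(2n))$. A sample is $\xi=(g,b)$, where $g\sim\Nor(0,I/(2d))$ and, independently, $b$ is uniform on $[0,d^{10}]$. Set
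\[
F(y)=\frac{\|y\|^2}{1+\|y\|^2}\,y,\qquad
f(x,\xi)=\frac\kappa4\Big(\frac{\|\Pi x\|^2}2+c_1\langle g,F(\Pi x)\rangle\Big)+20\|x-w\|^2+b .
\]
The derivatives of $F$ of orders $2,\dots,\beta$ are bounded independently of $d$. Choose $c_1$ so that those of $c_1F$ are at most $1$. If $\|g\|,\|w\|\le1$, Assumptions~\ref{a1} and~\ref{a2} hold and $w$ minimizes every loss. Moreover $\psi(x)\ge20\|x-w\|^2$.

The Jacobian of $F$ is symmetric and at least $\frac{\|y\|^2}{1+\|y\|^2}I$. At least half of a segment of length $r$ lies at distance at least $r/4$ from the origin. Integrating along the segment gives
\begin{equation}\label{eq:cubic}
\|F(y)-F(y')\|\gtrsim\min\{r,r^3\},\qquad r=\|y-y'\| .
\end{equation}

\textbf{An ideal experiment.} We let the method submit its pairs one at a time, which can only help it. For a pair $(x,x')$ put $u=x-x'$. After subtracting the known term $20(\|x\|^2-\|x'\|^2)$, the difference of the two values is
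\[
U=\frac\kappa8\big(\|\Pi x\|^2-\|\Pi x'\|^2\big)+\frac{c_1\kappa}4\langle g,F(\Pi x)-F(\Pi x')\rangle-40\langle w,u\rangle .
\]
Introduce an observer who knows $E$ and the randomness of the method. The observer maintains a subspace $\mathcal V\subset E$, initially zero, and knows $P_{\mathcal V}w$. Let $r=\operatorname{dist}(u,\mathcal V)$. Each pair is of one of three types.
\begin{enumerate}
\item If $\|\Pi u\|<r/100$, the pair is a \emph{discovery}. We add $P_Eu$ to $\mathcal V$ and tell the observer $\langle w,u\rangle$.
\item Otherwise, if $r\le h$, we replace $w$ in $U$ by the observer's current posterior mean $\hat w$.
\item Otherwise $U$ is left unchanged.
\end{enumerate}
The observer sees $U$. The method sees only $U$ clipped to $[-d^4,d^4]$ and rounded to a multiple of $\Delta$.

All the observer's information on $w$ consists of adaptively chosen linear measurements, exact or with independent Gaussian errors. So the posterior of $w$ is Gaussian, with covariance at most $I/(2n)$ and supported on a translate of $E\cap\mathcal V^\perp$. In types 1 and 2 the value $U$ adds no further information about $w$.

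\medskip\textbf{Reduction to the ideal experiment.} In type 2, the variable $\langle w-\hat w,u\rangle$ is conditionally a centered Gaussian with variance at most $h^2/(2n)$. For small $c$, with probability $1-o(1)$, every such replacement changes $U$ by at most $\Delta/2$. Rounding changes it by at most $\Delta/2$. The real adversary makes both changes through the first value of the pair, and adds no noise if their sum exceeds $\Delta$ in absolute value.

In the real instance we condition $w$ and $g$ to have norm at most $1$. This changes the law of the run by $o(1)$ in total variation, and then no clipping occurs. The second value of a pair is $b+\mathcal O(d^3)$. Given everything except $b$, it is within $\mathcal O(d^{-7})$ in total variation of a uniform variable that the method could generate itself. So the real and ideal runs can be coupled to agree with probability $1-o(1)$. It suffices to show failure in the ideal one.

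\medskip\textbf{There are few discoveries.} Let $k=\lfloor n/4\rfloor$ and fix vectors $u_1,\dots,u_k$. We bound the probability over $E$ that they are successive discoveries. Condition on $P_Eu_1,\dots,P_Eu_j$, where $j<k$. This determines $\mathcal V$ and $\mathcal U=\operatorname{span}(\Pi u_1,\dots,\Pi u_j)$. On $(\mathcal V+\mathcal U)^\perp$, the map $\Pi$ is then a uniformly random projection of rank at least $3d/8$.

Write $u_{j+1}=u_{\mathcal V}+u_{\mathcal U}+u'$ accordingly. A discovery means that
\[
\|u_{\mathcal U}\|^2+\|\Pi u'\|^2<10^{-4}\big(\|u_{\mathcal U}\|^2+\|u'\|^2\big).
\]
This forces $\|\Pi u'\|<\|u'\|/100$, which has probability at most $e^{-c_2d}$ by concentration on the sphere \cite{ver}. So the fixed sequence consists of discoveries with probability at most $e^{-c_2dk}$.

Fix the randomness of the method. Its pairs are determined by the answers, and each answer takes at most $d^6$ values. Take a union bound over all strings of answers and all positions of the first $k$ discoveries. The probability of $k$ discoveries is at most $(2d^6)^Te^{-c_2dk}=o(1)$.

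\medskip\textbf{The posterior stays wide.} In type 3 we have $\|\Pi u\|\ge r/100$ and $r>h$. By \eqref{eq:cubic}, the Gaussian error in $U$ has variance $\gtrsim\kappa^2\min\{r^2,r^6\}/d$. The component of $u$ in $E\cap\mathcal V^\perp$ has norm at most $r$. So the pair increases the trace of the posterior precision on this subspace by $\lesssim d/(\kappa^2h^4)$. A later discovery restricts the precision to a smaller subspace, which does not increase the trace.

The final precision on $E\cap\mathcal V^\perp$ is thus $2nI+M$, with $M\succeq0$ and $\tr M\le n^2/2$ for small $c'$. At most $n/4$ eigenvalues of $M$ exceed $2n$. If there are fewer than $k$ discoveries, the posterior therefore has at least $n/2$ orthogonal eigendirections of variance at least $1/(4n)$.

The output $\hat x$ is known to the observer. By Anderson's inequality, $\|\hat x-w\|^2$ stochastically dominates $\chi^2_{\lceil n/2\rceil}/(4n)$. So $\|\hat x-w\|^2\ge1/16$, and hence $\psi(\hat x)\ge5/4$, with probability $1-o(1)$. By averaging, the method fails with probability above $1/10$ on some fixed instance. This proves (b). \qed

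\end{document}
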